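# How Much Compositional Structure Can a Hyper-Kernel Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-kernel ridge regression (HKRR) learns a linear map of width $d$ inside a fixed mother kernel. On multi-index models, its rate is governed by the latent dimension $d_*$ rather than the input dimension. We ask how far a better mother kernel can lower $d_*$ in turn, when the link is a sum of $K$ ridge functions of smoothness $s$. For generic directions and translation-invariant kernels with polynomial eigenvalue decay, we find the exact exponent. The best rate from $m$ samples is $m^{-2s/(2s+\Delta)+o(1)}$, where

$$\Delta=\max\Big\{1,\ d_*-\frac{d\,d_*-1}{K}\Big\}.$$

It is attained by a kernel whose spectrum concentrates near a cone over a fractal set of directions. A second lower bound shows that the dimension $d_*$ returns as $K\to\infty$ for every Hölder mother kernel, however the linear map is trained.

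## 1 Introduction

Compositional structure is a leading explanation for the success of neural networks in high dimension. Its simplest form is **dimension reduction**: the target depends on a few linear features of the input. A second form is **superposition**: the target is a sum of simple functions, each with its own feature. Neural networks can exploit both [18]. It is natural to ask how much of this ability a kernel method acquires when it is allowed to learn a representation.

Huang, Labarrière, De Vito, Poggio and Rosasco [11] treat the first form. They compose a mother kernel with a learned linear map, following the hyper-RBF networks of [14]. For a multi-index model (MIM) with latent dimension $d_*$, a $C^r$ kernel and a source exponent $\theta\le1$, they prove the rate $m^{-\theta\zeta}$ for all $\zeta<r/(d_*+r)$. The curse of dimensionality thus moves from the input space to the latent space. They observe that widths $d>d_*$ can help in experiments, and they ask about compositional models beyond MIMs.

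We consider the next such model, in which the link is a sum of $K$ ridge functions. If $K\le d$, an additive mother kernel can devote one coordinate to each summand. If $K>d$, the summands must share coordinates. The question is then what the best mother kernel can do.

Our main contribution is a pair of matching bounds. The linear map has $dd_*-1$ useful parameters, and each lowers the dimension in the rate by exactly $1/K$, until that dimension reaches one. The upper bound uses one kernel for all generic configurations of directions. The lower bound holds for almost every configuration and allows a data-dependent regularization parameter. A second contribution is a coarser lower bound that needs neither translation invariance nor exact optimization of the map.

Section 2 fixes notation. Section 3 describes the model and the kernel, Section 4 states the results, and Section 5 concludes. All proofs are in the appendices.

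## 2 Background

**Statistical learning.** We observe $m$ independent copies $(x_i,y_i)$ of $(x,y)\sim\rho$, with $x\in\mathbb R^D$, $\|x\|\le1$ and $|y|\le M$. Let $f_*(x)=\mathbb E[y\mid x]$ and $\varepsilon_i=y_i-f_*(x_i)$. The excess risk for the square loss is

$$\mathcal R(f)-\mathcal R(f_*)=\|f-f_*\|_\rho^2,$$

where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. The empirical inner product and norm, normalized by $1/m$, are $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$. Positive constants $c,C$ may change from line to line.

**Kernels and effective dimension.** Let $k$ be a kernel on $\mathbb R^d$ with reproducing kernel Hilbert space $\mathcal H$, and write $k_z=k(z,\cdot)$. For a probability measure $\pi$, set

$$\Sigma_\pi=\int k_z\otimes k_z\,d\pi(z),\qquad \mathcal N_\pi(t)=\operatorname{tr}\big[\Sigma_\pi(\Sigma_\pi+t)^{-1}\big].$$

If the eigenvalues of $\Sigma_\pi$ are $n^{-1/p+o(1)}$ with $0<p<1$, then $\mathcal N_\pi(t)=t^{-p+o(1)}$ as $t\to0$.

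## 3 Hyper-kernels and sums of ridge functions

### 3.1 Estimator and model

Let $\mathcal B$ be the set of $d\times D$ matrices of operator norm at most one. The HKRR estimator of [11] is $\hat f_\lambda=\hat g\circ\hat B$, where

$$(\hat B,\hat g)\in\operatorname*{arg\,min}_{B\in\mathcal B,\ g\in\mathcal H}\ \|y-g\circ B\|_m^2+\lambda\|g\|_{\mathcal H}^2.\tag{1}$$

We study MIMs of the form

$$f_*(x)=g_*(B_*x),\qquad g_*(z)=\sum_{j=1}^K h_j(w_j^\top z),\qquad \|h_j\|_{H^s(\mathbb R)}\le1.\tag{2}$$

Here $H^s$ is the Sobolev space, $B_*\in\mathbb R^{d_*\times D}$ has orthonormal rows, and $W=(w_1,\dots,w_K)\in\mathbb R^{d_*\times K}$. All of $B_*$, $W$ and the $h_j$ are unknown. Throughout, $s>1/2$ and $2\le d_*\le d$. We set

$$q=\max\{0,\ K(d_*-1)-(dd_*-1)\},\qquad \Delta=1+\frac qK.\tag{3}$$

### 3.2 A mother kernel with a fractal spectrum

A parameter count motivates (3). The $K$ lines spanned by the $w_j$ have $K(d_*-1)$ parameters. A $d\times d_*$ matrix has $dd_*-1$ parameters up to scale. The remaining $q$ must be supplied by the kernel. If the kernel offers a set of directions of dimension $\tau$, choosing $K$ of them supplies $K\tau$ parameters. This suggests $\tau=q/K$, and the frequencies along these directions then form a cone of dimension $\Delta$.

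For example, take $d=d_*=2$. A linear map can move any three distinct lines to fixed positions, but it preserves the cross-ratio of four. For $K=4$ the count calls for a set of directions of dimension $1/4$.

Lemma 3 constructs suitable sets $S_\ell$ of at most $2^{(\Delta-1)\ell+o(\ell)}$ directions, one for each resolution $2^{-\ell}$. Our mother kernel is

$$k(z,z')=c\,k_{\rm Mat}(z,z')\sum_{\ell\ge0}2^{-2\sigma\ell}\sum_{v\in S_\ell}\ \sum_{n\in\mathbb Z,\ |n|\le2^\ell}\cos\big(n\,v^\top(z-z')\big).\tag{4}$$

The exponent $\sigma$ and the Matérn kernel $k_{\rm Mat}$ are specified in Appendix B.2.

### 3.3 Related approaches

Objectives of the form (1) go back to kernel dimension reduction [8]. Chen, Li, Liu and Ruan [5] show that, for radial kernels and fixed $\lambda$, their minimizers can recover the latent dimension. Recursive feature machines [15] use the same type of predictor but update the map by gradient outer products. Follain and Bach [6] average one-dimensional kernels over learned directions, which corresponds to an additive mother kernel. Model (2) is the projection pursuit model of [7] on the latent space.

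## 4 Theoretical results

### 4.1 Excess risk bound

We optimize over the following class of mother kernels.

**Assumption 1.**

- **1.1 (Translation invariance).** $k(z,z')=\int e^{i\omega^\top(z-z')}d\mu(\omega)$ for a symmetric probability measure $\mu$.
- **1.2 (Continuity).** For some $\alpha\in(0,1]$, $\|k_z-k_{z'}\|_{\mathcal H}\le C\|z-z'\|^\alpha$ on the unit ball.
- **1.3 (Polynomial capacity).** For some $p\in(0,1)$, $\mathcal N_\pi(t)=t^{-p+o(1)}$, where $\pi$ is uniform on a cube $[-c,c]^d$ inside the unit ball.

Every $C^1$ kernel satisfies 1.2. The class contains the Matérn and Laplace kernels and their additive and tensor product versions. The exponent $p$ is arbitrary, and $\mu$ need not have a density.

**Theorem 1.** There exist a $C^1$ mother kernel satisfying Assumption 1, a number $\zeta\in(0,1)$ and a nonzero polynomial $P$, all depending only on $(d,d_*,K,s)$, with the following property. Suppose that (2) holds with $P(W)\ne0$ and that $B_*x$ has a bounded density. Let $\eta>0$ and $\lambda=m^{-\zeta}$. If $m^{1-\zeta}\ge CD\log m$, then with probability at least $1-3/m$,

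$$\mathcal R(\hat f_\lambda)-\mathcal R(f_*)\le C\,D\,m^{-\frac{2s}{2s+\Delta}+\eta}.$$

The constant $C$ depends only on $d,d_*,K,s,W,M,\eta$ and the bound on the density.

The proof is in Appendix B. As in [11], the input dimension enters the bound linearly.

### 4.2 A matching lower bound

Our lower bounds use the following distribution, which is allowed in Theorem 1.

**Assumption 2.** The input is uniform on $X=[-D^{-1/2},D^{-1/2}]^D$, and $y=f_*(x)+\varepsilon$ with $\varepsilon$ an independent uniform sign.

**Theorem 2.** Let $d\le D$ and suppose Assumptions 1 and 2 hold. For Lebesgue-almost every $W$, every $B_*$ and every $\eta>0$, there are functions $h_j$ as in (2), depending on $m$, with the following property. With probability tending to one,

$$\mathcal R(\hat f_\lambda)-\mathcal R(f_*)\ge m^{-\frac{2s}{2s+\Delta}-\eta}$$

simultaneously for all $\lambda\ge m^{-1/p}$ and all minimizers in (1).

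The proof is in Appendix C. The range of $\lambda$ contains the range used in [11]. It extends down to the point where the effective dimension is $m^{1+o(1)}$.

**Remark 1 (Width threshold).** The exponent $2s/(2s+1)$ is minimax for a single univariate function [20]. By Theorems 1 and 2, some kernel in our class reaches it for almost every $W$ if and only if

$$K\le\frac{dd_*-1}{d_*-1}.$$

At width $d=d_*$ the threshold is $d_*+1$ summands. For $d_*=2$ it is $2d-1$, almost two summands per coordinate.

**Remark 2 (Overparameterization).** Each extra coordinate lowers $\Delta$ by $d_*/K$, until $\Delta=1$. For $d_*=3$ and $K=10$:

| width $d$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\Delta$ | 2.2 | 1.9 | 1.6 | 1.3 | 1 |

Thus a width $d>d_*$ can be polynomially better than $d=d_*$, even when the kernel is optimized at both widths. This gives a statistical reason to overparameterize, in the direction conjectured in [11]. It does not explain their experiments, which use a Gaussian kernel.

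**Remark 3 (Gaussian kernels).** Theorem 2 also holds if 1.3 is replaced by $\mathcal N_\pi(t)=t^{-o(1)}$ and $\lambda\ge m^{-\beta}$ for any fixed $\beta$. See the end of Appendix C.

### 4.3 Arbitrary mother kernels and training rules

Let $\hat f_\lambda^B$ denote kernel ridge regression with the kernel $k(Bx,Bx')$.

**Theorem 3.** Let $k$ be any kernel satisfying Assumption 1.2, and suppose Assumption 2 holds. Fix $\beta\ge1$ and put $C_0=(2\beta+1)dD/\alpha+2\beta+4$. If $K>2sC_0/d_*$, there is a sequence of targets (2), with unit vectors $w_j$, such that with probability tending to one,

$$\inf_{B\in\mathcal B,\ \lambda\ge m^{-\beta}}\ \mathcal R(\hat f_\lambda^B)-\mathcal R(f_*)\ge c\,m^{-\frac{2s}{2s+d_*}\left(1+\frac{C_0}{K}\right)}.$$

The proof is in Appendix D. The theorem covers every procedure that chooses $(B,\lambda)$ in this range and ends with a ridge fit. Examples are normalized recursive feature machines, and the algorithms of [11] followed by a refit with the same kernel.

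### 4.4 Comparison with other works

The rate proved in [11] and the sharper one conjectured there both depend on $d_*$. Theorem 1 replaces $d_*$ by $\Delta<d_*$ for links of the form (2), and Theorem 2 shows that no kernel in our class goes further.

Lower bounds for fixed kernels and linear estimators are well developed [9, 10]. They do not apply to a kernel chosen from the labels. Wang [22] treats selection among $J$ kernels by pooling their spans, which costs a factor $J$ in dimension. The proof of Theorem 3 loses only $J^{1/K}$. It is close in spirit to Temlyakov's nonlinear widths [21]. We know of no earlier sharp rate for the best mother kernel at a given width.

The closest idea is combinatorial. Alon, Bukh and Sudakov [1] study small subsets of a group $G$ that contain a translate of every $K$-tuple. They obtain the lower bound $c|G|^{1-1/K}$ by counting, and one of their constructions shares out binary digits among the $K$ points. Lemmas 3 and 5 adapt these two ideas to linear images of lines. Related dimension thresholds hold for random fractals [19].

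Two further tools are borrowed. The translation argument in Lemma 2 follows bounds for exponential sums [4], used for leverage scores in [3]. The effect of noise on the selection of linear smoothers, which underlies Lemma 7(b), is studied in [2].

## 5 Conclusion

For sums of ridge functions, the best rate of HKRR is determined by the number of parameters in its linear map. A suitable mother kernel uses all of them, but the latent curse of dimensionality returns when the summands greatly outnumber the coordinates.

The sharp result concerns generic directions and global minimizers of (1), up to factors $m^{o(1)}$. It gives no efficient algorithm. We leave open the exact exponent for degenerate directions, for kernels outside Assumption 1, and for Nyström or truncated estimators.

## References

1. N. Alon, B. Bukh, B. Sudakov. Discrete Kakeya-type problems and small bases. *Israel J. Math.*, 2009.
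2. S. Arlot, F. Bach. Data-driven calibration of linear estimators with minimal penalties. *NIPS*, 2009.
3. H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.
4. P. Borwein, T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.
5. Y. Chen, Y. Li, K. Liu, F. Ruan. A theory of feature learning in kernel models. arXiv:2310.11736.
6. B. Follain, F. Bach. Enhanced feature learning via regularisation: integrating neural networks and kernel methods. Preprint, 2024.
7. J. Friedman, W. Stuetzle. Projection pursuit regression. *JASA*, 1981.
8. K. Fukumizu, F. Bach, M. Jordan. Kernel dimension reduction in regression. *Ann. Statist.*, 2009.
9. B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
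10. D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346.
11. S. Huang, H. Labarrière, E. De Vito, T. Poggio, L. Rosasco. Learning multi-index models with hyper-kernel ridge regression. arXiv:2510.02532.
12. D. Janz, A. Akhavan, A. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450.
13. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
14. T. Poggio, F. Girosi. Networks for approximation and learning. *Proc. IEEE*, 1990.
15. A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. *Science*, 2024.
16. M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-gaussian concentration. *Electron. Commun. Probab.*, 2013.
17. A. Rudi, G. Canas, L. Rosasco. On the sample complexity of subspace learning. *NIPS*, 2013; arXiv:1408.5032.
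18. J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*, 2020.
19. P. Shmerkin, V. Suomala. Patterns in random fractals. *Amer. J. Math.*, 2020.
20. C. Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
21. V. Temlyakov. Nonlinear Kolmogorov widths. *Math. Notes*, 1998.
22. R. Wang. Learning a hidden index beyond input-aware feature spans. arXiv:2612.25634.

## A Preliminary lemmas

In the appendices we write $a=d_*$ and $\|g\|=\|g\|_{\mathcal H}$. Note that $q=\max\{0,\,a(K-d)-K+1\}$.

### A.1 Concentration and nets

We use three published inequalities.

- **(F1)** [13, Theorem 3.5]. If $\xi_i$ are independent centered vectors in a Hilbert space with $\|\xi_i\|\le c_i$, then $\|\sum\xi_i\|^2\le2\log(2/\delta)\sum c_i^2$ with probability at least $1-\delta$.
- **(F2)** [17, Lemma 3.6]. Let $\Sigma$ and $\hat\Sigma$ be the population and empirical second moment operators of $m>3$ i.i.d. vectors in the unit ball of a separable Hilbert space. If $t\ge\frac9m\log\frac m\delta$, then $\Sigma+t\preceq2(\hat\Sigma+t)$ with probability at least $1-\delta$. The case $t>\|\Sigma\|$, excluded in [17], is immediate.
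- **(F3)** [16, Corollary 2.4]. If $\varepsilon$ is a vector of independent uniform signs, $\Pi$ is an orthogonal projection of rank $n$ and $v$ is fixed, then $\mathbb P(\|\Pi\varepsilon-v\|<\sqrt n/2)\le2e^{-cn}$.

By Assumption 1.2 and the volumetric covering bound, for each $\beta>0$ there is a net $\mathcal B_\beta\subset\mathcal B$ with at most $(Cm^{\beta/\alpha})^{dD}$ elements and the following property. Every $B\in\mathcal B$ has some $B'\in\mathcal B_\beta$ with

$$\sup_{\|x\|\le1}|g(Bx)-g(B'x)|\le m^{-\beta}\|g\|\quad\text{for all }g\in\mathcal H.\tag{5}$$

### A.2 Effective dimension and spectral cells

Bounding effective dimensions through the spectral measure is standard; see for instance [12]. We need a version with no regularity assumption on $\mu$. For $\vartheta\in\mathbb Z^d$, let $\mu_\vartheta$ be the mass of the cell $\vartheta+[0,1)^d$. For $0<t\le1$ define

$$\mathsf n(t)=\#\{\vartheta:\mu_\vartheta\ge t\},\qquad \bar{\mathsf n}(t)=\sum_\vartheta\min\{1,\mu_\vartheta/t\}=\frac1t\int_0^t\mathsf n(u)\,du.$$

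**Lemma 1.** Suppose Assumption 1.1 holds.

(a) Every probability measure $\pi$ on the unit ball satisfies $\mathcal N_\pi(t)\le C_d\log^d(e/t)\,\bar{\mathsf n}(t)$. Twice this bound holds for the kernel $k(z_1,z_1')+k(z_2,z_2')$ and any probability measure on the product of two unit balls.

(b) For each $t$ there is a positive definite kernel $\tilde k$ such that $k-t\tilde k$ is positive definite and $\tilde k(z,z)=\mathsf n(t)$. If $\pi$ is uniform on a cube $[-c,c]^d$, then $\iint\tilde k^2\,d\pi\,d\pi\le C_\pi\mathsf n(t)$.

(c) Assumption 1.3 holds if and only if $\mathsf n(t)=t^{-p+o(1)}$. In that case $\bar{\mathsf n}(t)=t^{-p+o(1)}$.

*Proof.* Call a cell heavy if its mass is at least $t$.

(a) Use the features $\Phi_z(\omega)=e^{i\omega^\top z}$ in $L^2(\mu)$. Since $\Sigma(\Sigma+t)^{-1}$ is dominated by both $I$ and $\Sigma/t$, every finite-dimensional subspace $\mathcal P$ satisfies

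$$\mathcal N_\pi(t)\le\dim\mathcal P+t^{-1}\sup_{\|z\|\le1}\operatorname{dist}(\Phi_z,\mathcal P)^2.$$

Let $\mathcal P$ consist of the functions that are polynomials of degree less than $j$ on each heavy cell and vanish elsewhere. Then $\dim\mathcal P\le j^d\mathsf n(t)$. By Taylor's formula, the squared distance is at most $(d^{j/2}/j!)^2+t\bar{\mathsf n}(t)$. Choose $j=O(\log(e/t))$ so that the first term is at most $t$, and use $\bar{\mathsf n}(t)\ge1$. For the sum kernel use $\mathcal P\times\mathcal P$.

(b) Let $\tilde\mu$ be $\mu$ restricted to the heavy cells and normalized to have mass one on each. Put $\tilde k(z,z')=\int\cos(\omega^\top(z-z'))\,d\tilde\mu$. The first claims follow from $t\tilde\mu\le\mu$. Moreover,

$$\iint\tilde k^2\,d\pi\,d\pi\le\iint|\hat\pi(\omega-\omega')|^2\,d\tilde\mu\,d\tilde\mu\le C\mathsf n(t),$$

because $|\hat\pi(\omega)|^2\le C\prod_i(1+\omega_i^2)^{-1}$ is summable over cells.

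(c) For a nonzero positive trace class operator $T$, Cauchy–Schwarz gives

$$\operatorname{tr}\big[T(T+1)^{-1}\big]\ge\frac{(\operatorname{tr}T)^2}{\operatorname{tr}T+\operatorname{tr}T^2}.\tag{6}$$

Applied to the integral operator of $\tilde k$, this yields $\mathcal N_\pi(t)\ge c\,\mathsf n(t)$. Either condition in (c) therefore implies $\mathsf n(t)\le t^{-p+o(1)}$, and hence $\bar{\mathsf n}(t)\le t^{-p+o(1)}$ since $p<1$. With (a), this proves the "if" part.

Conversely, Assumption 1.3 and (a) give, for every $\xi>0$,

$$t^{-p+o(1)}\le\bar{\mathsf n}(t)\le\mathsf n(t^{1+\xi})+t^\xi\,\bar{\mathsf n}(t^{1+\xi}).$$

The last term is at most $t^{-p+\xi(1-p)+o(1)}$ and is negligible. So $\mathsf n(u)\ge u^{-p/(1+\xi)+o(1)}$, and we let $\xi\to0$. ∎

### A.3 Leverage on a cube

Let $\Sigma_B=\mathbb E[k_{Bx}\otimes k_{Bx}]$. For $x$ in the interior of $X$, put $\delta_i=D^{-1/2}-|x^{(i)}|$, where $x^{(i)}$ is the $i$th coordinate. Set $\mathsf b(x)=\prod_i(\sqrt D\,\delta_i/2)$.

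**Lemma 2.** Under Assumptions 1.1 and 2, for all $B\in\mathcal B$ and $t>0$,

$$\|(\Sigma_B+t)^{-1/2}k_{Bx}\|^2\le\frac{\operatorname{tr}[\Sigma_B(\Sigma_B+t)^{-1}]}{\mathsf b(x)}.$$

*Proof.* The left side equals $\sup_g g(Bx)^2/(\|g\circ B\|_\rho^2+t\|g\|^2)$. Let $V=\prod_i[-\delta_i/2,\delta_i/2]$, and let $X'$ be $X$ with its $i$th side shortened by $\delta_i/2$ at both ends. For $e\in V$ we have $x+e\in X'$ and $X'-e\subset X$. Set $\Sigma'=\int_{X'}k_{Bu}\otimes k_{Bu}\,d\rho_X(u)\preceq\Sigma_B$.

The translate $g_e=g(\cdot-Be)$ satisfies

$$\|g_e\|=\|g\|,\qquad g_e(B(x+e))=g(Bx),\qquad\langle g_e,\Sigma'g_e\rangle\le\|g\circ B\|_\rho^2.$$

Hence the left side is at most $\|(\Sigma'+t)^{-1/2}k_{B(x+e)}\|^2$. Integrate over $x+V$, which has $\rho_X$-measure $\mathsf b(x)$. The integral is at most $\operatorname{tr}[\Sigma'(\Sigma'+t)^{-1}]\le\operatorname{tr}[\Sigma_B(\Sigma_B+t)^{-1}]$. ∎

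## B The construction: proof of Theorem 1

### B.1 A universal set of directions

**Lemma 3.** There are a nonzero polynomial $P$ and nonempty sets $S_\ell\subset\mathbb R^d$, $\ell\ge0$, with

$$|S_\ell|\le2^{(\Delta-1)\ell+o(\ell)},\qquad\max_{v\in S_\ell}\|v\|\le2^{o(\ell)},$$

and the following property. If $P(W)\ne0$, then all $w_j$ are nonzero, and there are $A\in\mathbb R^{a\times d}$, $u_j\in\mathbb R^d$ and $t_j>0$ such that

$$Au_j=t_jw_j,\qquad\sup_\ell2^\ell\operatorname{dist}(u_j,S_\ell)<\infty\qquad(j=1,\dots,K).$$

*Proof.* If $K\le d$, let $S_\ell$ be the standard basis, $A=[W,0]$ and $P=\prod_j\|w_j\|^2$. Now suppose $b=K-d\ge1$.

*Step 1: a rank computation.* Let $A^0=[I_a,0]$. For $U=\binom WZ\in\mathbb R^{d\times K}$ and a set $I$ of matrix positions, define

$$T_{U,I}(\dot A,\dot t,\dot U)=\dot AU-W\operatorname{diag}(\dot t)+A^0\dot U\in\mathbb R^{a\times K},$$

where $\dot U$ is supported on $I$. We claim that this map is onto for some $U$ and some $I$ with $|I|=q$.

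Put $n=\min\{ab,K-1\}$, so that $a+b-1\le n\le ab$. Partition the $a\times b$ grid into $n$ nonempty pieces, each inside one row, with the first row split into singletons. Write the indicator matrices of the pieces as $w_jv_j^\top$, $j\le n$, where $w_j$ is a standard basis vector. Let $w_{n+1}=-\mathbf 1$ and $v_{n+1}=\mathbf 1$, and let all remaining vectors be zero.

Then $W$ has rank $a$, the matrix $V=(v_1,\dots,v_K)$ has rank $b$, and $WV^\top=0$. Choose $Z$ so that the rows of $U$ form a basis of $\ker V$, which has dimension $d$.

The map $Y\mapsto YV^\top$ is onto $\mathbb R^{a\times b}$ and has kernel $\{\dot AU\}$. It sends $W\operatorname{diag}(\dot t)$ to $\sum_j\dot t_jw_jv_j^\top$, and these matrices span a space of dimension $n$. So the range of $T_{U,\emptyset}$ has codimension $ab-n=q$. Since $\dot U\mapsto A^0\dot U$ is onto, adding $q$ suitable positions proves the claim.

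*Step 2: sharing the positions among the columns.* For $i\in\mathbb Z$, let $I_i$ be $I$ with its columns shifted cyclically by $i$. By Step 1 and a permutation of columns, each $\det(T_{U,I_i}T_{U,I_i}^\top)$ is a nonzero polynomial in $U$. We may therefore fix $Z$ so that

$$P(W)=\prod_{j=1}^K\|w_j\|^2\prod_{i=1}^K\det(T_{U,I_i}T_{U,I_i}^\top)$$

is a nonzero polynomial in $W$. Over one period $i=1,\dots,K$, each column receives exactly $q$ positions, counted with multiplicity.

*Step 3: Newton's method with rounding.* Fix $W$ with $P(W)\ne0$, and put

$$\Psi(A,t,U)=AU-W\operatorname{diag}(t),\qquad\delta_i=2^{-i^2}.$$

Then $\Psi$ vanishes at $\Theta^0=(A^0,\mathbf 1,\binom WZ)$. On a neighborhood of $\Theta^0$, its differential in the variables $(A,t,U|_{I_i})$ has a right inverse of norm at most $C_1$, for every $i$. On that neighborhood, rounding entries of $U$ to multiples of $\delta$ changes $\Psi$ by at most $(C_2-1)\delta$.

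Start at a large index $i_0$, by rounding all entries of $U$ to multiples of $\delta_{i_0}$. Suppose $\Theta_i$ has $\|\Psi(\Theta_i)\|\le C_2\delta_i$ and $U_i\in\delta_i\mathbb Z^{d\times K}$. Take a Newton step in $(A,t,U|_{I_i})$, and round the entries in $I_i$ to multiples of $\delta_{i+1}$. Since $\Psi$ is quadratic and $i_0$ is large,

$$\|\Psi(\Theta_{i+1})\|\le(C_1C_2\delta_i)^2+(C_2-1)\delta_{i+1}\le C_2\delta_{i+1}.$$

The steps have size $O(\delta_i)$. So the iterates stay in the neighborhood and converge to a zero $(A,t,U)$ of $\Psi$ with all $t_j>0$. Let $u_j$ be the columns of this $U$.

*Step 4: counting.* For $n\ge1$ put $n_0=\lceil\sqrt n\rceil$. Let $\mathcal V_n$ be the set of endpoints of all sequences $v_{n_0},\dots,v_n$ such that:

- $v_i\in\delta_i\mathbb Z^d$, $\|v_{n_0}\|\le n$ and $\|v_{i+1}-v_i\|\le n\delta_i$;
- $v_{i+1}-v_i$ is supported on $J_i$, for some $K$-periodic sequence of coordinate sets with $\sum_{i=1}^K|J_i|=q$.

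This set does not depend on $W$. It contains zero, and its elements have norm at most $2n$. There are $2^{O(n)}$ choices of $(J_i)$ and $v_{n_0}$, and at most $(3n2^{2i+1})^{|J_i|}$ choices of the $i$th increment. Thus

$$\log_2|\mathcal V_n|\le\sum_{i<n}2i|J_i|+O(n\log n)=\frac qKn^2+O(n\log n).$$

For all large $n$, the $j$th column of $U_n$ lies in $\mathcal V_n$ and is within $O(\delta_n)$ of $u_j$. Take $S_\ell=\mathcal V_{\lceil\sqrt\ell\rceil+1}$. ∎

### B.2 The mother kernel

Since $s>1/2$, we can choose $\sigma\ge s$ with $\Delta+1<2\sigma<\Delta+2s$. Set

$$p=\frac\Delta{2\sigma},\qquad\zeta=\frac{2\sigma}{2s+\Delta},\qquad\varphi(\omega)=(1+\|\omega\|^2)^{-d/(2p)}.$$

Let $k_{\rm Mat}$ have spectral density $\varphi$. The kernel (4), normalized so that $k(z,z)=1$, has spectral density

$$\mathsf m(\omega)=c\sum_{\ell\ge0}2^{-2\sigma\ell}\sum_{v\in S_\ell}\sum_{|n|\le2^\ell}\varphi(\omega-nv).$$

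**Lemma 4.** This kernel is $C^1$ and satisfies Assumption 1 with the above $p$. If $\sup_\ell2^\ell\operatorname{dist}(u,S_\ell)<\infty$ and $h\in H^\sigma(\mathbb R)$, then $z\mapsto h(u^\top z)$ agrees on the unit ball with some $g\in\mathcal H$ satisfying $\|g\|\le C_u\|h\|_{H^\sigma}$.

*Proof.* We have $2\sigma>\Delta+1$ and, since $d\ge\Delta$, also $d/p>d+1$. So $\int(1+\|\omega\|)\,\mathsf m(\omega)\,d\omega$ is finite and $k$ is $C^1$.

The bound $\mathsf m\ge c\varphi$ gives $\mathsf n(t)\ge ct^{-p}$ for small $t$. For $p<p'\le1$, subadditivity of the $p'$th power gives

$$\sum_\vartheta\mu_\vartheta^{p'}\le C\sum_\ell2^{-2\sigma p'\ell}\,2^\ell|S_\ell|<\infty.$$

Hence $\mathsf n(t)\le Ct^{-p'}$, and Lemma 1(c) gives Assumption 1.3.

Let $g(z)=\chi(z)h(u^\top z)$, where $\chi\in C_c^\infty$ equals one on the unit ball. Since $|\hat\chi|\le C\varphi$,

$$|\hat g(\omega)|\le C\int|\hat h(\tau)|\,\varphi(\omega-\tau u)\,d\tau.$$

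For $|\tau|\le2^\ell$, let $n$ be the integer nearest to $\tau$ and $v$ the point of $S_\ell$ nearest to $u$. Then $\|\tau u-nv\|\le C_u$, so $\varphi(\omega-\tau u)\le C_u\varphi(\omega-nv)$. Splitting the range of $\tau$ dyadically gives

$$\int(1+\tau^2)^{-\sigma}\varphi(\omega-\tau u)\,d\tau\le C_u\mathsf m(\omega).$$

By Cauchy–Schwarz,

$$\|g\|^2=C\int\frac{|\hat g|^2}{\mathsf m}\le C_u\iint|\hat h(\tau)|^2(1+\tau^2)^\sigma\varphi(\omega-\tau u)\,d\tau\,d\omega\le C_u\|h\|_{H^\sigma}^2.\qquad∎$$

### B.3 Proof of Theorem 1

*Approximation error.* Let $L=m^{1/(2s+\Delta)}$, so that $\lambda=L^{-2\sigma}$. Take $A,u_j,t_j$ from Lemma 3 and put $B_0=A^\top B_*/\|A\|\in\mathcal B$. Then

$$w_j^\top B_*x=\frac{\|A\|}{t_j}\,u_j^\top B_0x.$$

Let $h_j^L$ be the Fourier truncation of $h_j$ to $[-L,L]$. It satisfies

$$\|h_j^L\|_{H^\sigma}\le CL^{\sigma-s},\qquad\|h_j-h_j^L\|_{L^2}\le CL^{-s},\qquad\|h_j-h_j^L\|_\infty\le C.$$

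By Lemma 4, $f_0(x)=\sum_jh_j^L(w_j^\top B_*x)$ equals $g_0(B_0x)$ for some $g_0$ with $\lambda\|g_0\|^2\le CL^{-2s}$. Each $w_j^\top B_*x$ has a bounded density, so $\|f_0-f_*\|_\rho^2\le CL^{-2s}$. By Bernstein's inequality, with probability at least $1-1/m$,

$$\mathcal A:=\|f_0-f_*\|_m^2+\lambda\|g_0\|^2\le CL^{-2s}.$$

*Estimation error.* Define

$$E(B,g)=\|g\circ B-f_0\|_m^2+\lambda\|g\|^2+\lambda\|g_0\|^2.$$

Fix $B$ in the net $\mathcal B_1$. The function $g\circ B-f_0$ is the inner product of $(g,-g_0)$ with the feature $\Phi(x)=(k_{Bx},k_{B_0x})$. Let $\hat\Sigma$ be the empirical second moment of $\Phi$. Then

$$\langle\varepsilon,g\circ B-f_0\rangle_m^2\le E(B,g)\,\Big\|\frac1m\sum_i\varepsilon_i(\hat\Sigma+\lambda)^{-1/2}\Phi(x_i)\Big\|^2.$$

By Lemma 1(a), $\sum_i\|(\hat\Sigma+\lambda)^{-1/2}\Phi(x_i)\|^2\le m\lambda^{-p+o(1)}=mL^{\Delta+o(1)}$.

Apply (F1) conditionally on the inputs, and (F2) to $\Phi/\sqrt2$ with $t=\lambda/2$. In both take $\delta=1/(m|\mathcal B_1|)$, so that $\log(m/\delta)\le CD\log m$. With probability at least $1-2/m$, for all $B\in\mathcal B_1$ and $g\in\mathcal H$,

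$$\langle\varepsilon,g\circ B-f_0\rangle_m^2\le V E(B,g),\qquad\|g\circ B-f_0\|_\rho^2\le CE(B,g),\tag{7}$$

where $V=CDm^\eta L^{-2s}$. By (5) and $\lambda\ge1/m$, passing to the net changes $g\circ B$ uniformly by at most $\sqrt{E(B,g)/m}$. So (7) holds for all $B\in\mathcal B$, with larger constants.

*Conclusion.* Comparing $(\hat B,\hat g)$ with $(B_0,g_0)$ in (1) gives

$$\|\hat f_\lambda-f_*\|_m^2+\lambda\|\hat g\|^2\le\mathcal A+2\langle\varepsilon,\hat f_\lambda-f_0\rangle_m.$$

Thus $E=E(\hat B,\hat g)$ satisfies $E\le4\mathcal A+4\sqrt{VE}$, whence $E\le8\mathcal A+16V$. The second inequality in (7) gives $\|\hat f_\lambda-f_*\|_\rho^2\le CV$. ∎

## C The matching lower bound: proof of Theorem 2

Fix a nonnegative $\psi\in C_c^\infty((-1/2,1/2))$ with $\|\psi\|_{H^s}=1$. For $L$ a power of two, define

$$h_L(\tau)=L^{1/2-s}\psi(L\tau),\qquad v_j=B_*^\top w_j,\qquad f_L(x)=\sum_{j=1}^Kh_L(v_j^\top x).$$

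We discard the null set of $W$ with a zero column or two parallel columns. Then $\|h_L\|_{H^s}\le1$ and $\|f_L\|_\rho\le CL^{-s}$. Constants in this appendix may depend on $k,W,B_*$ and $D$.

### C.1 Approximation requires a large norm

For $\Omega=(\omega_1,\dots,\omega_K)\in\mathbb R^{d\times K}$, let $\mathcal W(\Omega,r)$ be the set of $W$ for which some $A\in\mathbb R^{a\times d}$ and $t\in[L,2L]^K$ satisfy $\|A\omega_j-t_jw_j\|\le r$ for all $j$.

**Lemma 5.** For $0<r\le L$ and every $\Omega$, the set $\mathcal W(\Omega,r)\cap\{\|W\|\le R\}$ has volume at most $C_R(r/L)^q$.

*Proof.* We may assume $q>0$, so that $K>d$. The matrices $A\Omega$ lie in a subspace $\mathcal V\subset\mathbb R^{a\times K}$ of dimension $ad$. Consider the set of pairs $(W,t')$ with

$$\|W\|\le R,\qquad t'\in[L,5L]^K,\qquad\operatorname{dist}(W\operatorname{diag}(t'),\mathcal V)\le C_Rr.$$

For fixed $t'$, the map $W\mapsto W\operatorname{diag}(t')$ has Jacobian at least $L^{aK}$. It sends the admissible $W$ into a set of volume $O(L^{ad}r^{a(K-d)})$. So the set of pairs has volume $O(L^K(r/L)^{a(K-d)})$.

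Suppose $W\in\mathcal W(\Omega,r)$ has witness $t$ and $\|W\|\le R$. Then every $t'=ct+e$ with $c\in[1,2]$ and $e\in\{0\}\times[0,r]^{K-1}$ gives an admissible pair. These $t'$ fill a volume of at least $Lr^{K-1}$. Fubini's theorem gives the bound $C_R(r/L)^{a(K-d)-K+1}$. ∎

**Lemma 6.** For almost every $W$ and every $B_*$, there is $c_0>0$ with the following property. For every $\xi\in(0,1)$, all sufficiently large $L$, and all $B\in\mathcal B$ and $g\in\mathcal H$,

$$\|g\circ B-f_L\|_\rho\le c_0L^{-s}\quad\Longrightarrow\quad\|g\|^2\ge L^{-2s+(\Delta-\xi)/p}.$$

*Proof.* It suffices to treat rational $\xi$. Put

$$\kappa=L^{-(\Delta-\xi/2)/p},\qquad r=L^{\xi/(4\Delta)},\qquad\nu=\sum_\vartheta\min\{1,\mu_\vartheta/\kappa\}\,\delta_\vartheta.$$

The measure $\nu$ has mass $\bar{\mathsf n}(\kappa)\le L^{\Delta-\xi/2+o(1)}$.

*Step 1: few tuples of cells fit a typical $W$.* Let $F_L(W)=\nu^{\otimes K}\{\Omega:W\in\mathcal W(\Omega,2r)\}$. By Lemma 5 and $K+q=K\Delta$,

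$$\Big(\frac rL\Big)^K\int_{\|W\|\le R}F_L(W)\,dW\le C_R\Big(\bar{\mathsf n}(\kappa)\frac{r^\Delta}{L^\Delta}\Big)^K\le L^{-K\xi/4+o(1)}.$$

This is summable over powers of two. Hence, for almost every $W$,

$$F_L(W)=o\big((L/r)^K\big).\tag{8}$$

*Step 2: a good approximation has energy along each ray.* Fix a smooth $\phi\ge0$, supported in the interior of $X$, with $\phi(0)>0$. Define

$$T_jf(t)=\int f(x)\phi(x)e^{-itv_j^\top x}\,dx.$$

Plancherel's identity along $v_j$ and Cauchy–Schwarz in the other variables give $\int|T_jf|^2dt\le C\|f\|_\rho^2$.

Let $t\in[L,2L]$. On the support of the $j$th summand of $f_L$ we have $|tv_j^\top x|\le1$. So this summand contributes at least $cL^{-s-1/2}$ to the real part of $T_jf_L(t)$. For $i\ne j$, integrate by parts along a vector $e$ with $v_i^\top e=0$ and $v_j^\top e=1$. This bounds the contribution of the $i$th summand by $CL^{-s-3/2}$. Therefore $|T_jf_L(t)|\ge2c_1L^{-s-1/2}$ for some $c_1>0$ and all large $L$.

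Choose $c_0$ small, and suppose $\|g\circ B-f_L\|_\rho\le c_0L^{-s}$. By Chebyshev's inequality,

$$|T_j(g\circ B)(t)|\ge c_1L^{-s-1/2}\tag{9}$$

for all $t\in[L,2L]$ outside a set of length $L/4$.

*Step 3: a small norm forces spectral mass along each ray.* Suppose also that $\|g\|^2<L^{-2s+(\Delta-\xi)/p}$. Write $g(z)=\int G(\omega)e^{i\omega^\top z}d\mu$ with $\|G\|_{L^2(\mu)}=\|g\|$. Then

$$T_j(g\circ B)(t)=\int G(\omega)\,\hat\phi(tv_j-B^\top\omega)\,d\mu(\omega).$$

Let $E_j(t)=\{\omega:\|B^\top\omega-tv_j\|\le r\}$. Since $\hat\phi$ decays rapidly, the integral outside $E_j(t)$ is smaller than any power of $L$.

Each $\omega$ lies in $E_j(t)$ for a set of $t$ of length at most $Cr$. So $\int_{E_j(t)}|G|^2d\mu\le Cr\|g\|^2/L$ outside another set of $t$ of length $L/4$. For the remaining $t\in[L,2L]$, (9) and Cauchy–Schwarz give, when $L$ is large,

$$\mu(E_j(t))\ge\frac{cL^{-2s}}{r\|g\|^2}\ge\kappa.$$

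The cells meeting $E_j(t)$ thus have total $\nu$-mass at least one. Since $\|B\|\le1$, their corners $\vartheta$ satisfy $\|B^\top\vartheta-tv_j\|\le r+\sqrt d\le2r$.

Let $Z_j$ be the set of $\vartheta$ that satisfy this inequality for some $t\in[L,2L]$. Each $\vartheta$ does so for a set of $t$ of length at most $Cr$. Integrating over $t$ gives $\nu(Z_j)\ge cL/r$.

For every $\Omega\in Z_1\times\dots\times Z_K$, the matrix $A=B_*B^\top$ shows that $W\in\mathcal W(\Omega,2r)$. So $F_L(W)\ge(cL/r)^K$, contradicting (8). ∎

### C.2 How much noise HKRR fits

Let $\Gamma(\lambda)$ be $\|y\|_m^2$ minus the minimum in (1).

**Lemma 7.** Fix $\xi\in(0,1)$. With probability tending to one, both of the following hold.

(a) For all $B\in\mathcal B$, $g\in\mathcal H$ and $N\in[1,m^2]$,

$$\langle\varepsilon,g\circ B\rangle_m^2\le m^\xi\frac Nm\Big(\|g\circ B\|_\rho^2+N^{-1/p}\|g\|^2\Big).$$

(b) For all $N\in[m^\xi,m]$, we have $\Gamma(N^{-1/p})\ge m^{-\xi}N/m-\|f_*\|_m^2$.

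*Proof.* (a) For every $\theta<1$, the expectation $\mathbb E\,\mathsf b(x)^{-\theta}$ is finite. Take $\theta>1/(1+\xi/2)$. By subadditivity of the $\theta$th power and Markov's inequality, $\sum_i\mathsf b(x_i)^{-1}\le m^{1+\xi/2}$ with probability tending to one. On this event, Lemmas 1 and 2 give, for $t=N^{-1/p}$,

$$\sum_i\|(\Sigma_B+t)^{-1/2}k_{Bx_i}\|^2\le Nm^{1+\xi/2+o(1)}.$$

Apply (F1) to the vectors $\varepsilon_i(\Sigma_B+t)^{-1/2}k_{Bx_i}$, conditionally on the inputs. Take a union bound over $B\in\mathcal B_{1+1/p}$ and dyadic $N$. Cauchy–Schwarz then gives (a) for these pairs, with $m^{\xi/2+o(1)}$ in place of $m^\xi$.

Rounding $N$ costs a constant factor. The error in (5) is at most $m^{-1}N^{-1/(2p)}\|g\|$, which is absorbed by the right side.

(b) Fix a dyadic $N\in[m^\xi/2,m]$. Let $\lambda=N^{-1/p}$, $n=\mathsf n(\lambda)=Nm^{o(1)}$ and $B=[I_d,0]$. Take $\tilde k$ from Lemma 1(b) with $t=\lambda$. Let $G$ and $\tilde G$ be the Gram matrices of $k$ and $\tilde k$ at the points $Bx_i$, divided by $m$. Put $H=\tilde G(\tilde G+1)^{-1}$. Since $G\succeq\lambda\tilde G$ and $0\preceq H\preceq I$,

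$$\Gamma(\lambda)\ge\frac1my^\top G(G+\lambda)^{-1}y\ge\frac1my^\top Hy\ge\frac1{2m}\varepsilon^\top H\varepsilon-\|f_*\|_m^2.$$

We have $\operatorname{tr}\tilde G=n$ and $\mathbb E\operatorname{tr}\tilde G^2\le n^2/m+Cn\le nm^{o(1)}$. By Markov's inequality and (6), $\operatorname{tr}H\ge n/(1+m^{\xi/2})$ except with probability $m^{-\xi/2+o(1)}$.

Given the inputs, $\varepsilon^\top H\varepsilon$ has mean $\operatorname{tr}H$ and variance at most $2\operatorname{tr}H$. So it is at least $\frac12\operatorname{tr}H$ except with probability $8/\operatorname{tr}H\le m^{-\xi/2+o(1)}$. A union bound over dyadic $N$ and the monotonicity of $\Gamma$ prove (b). ∎

### C.3 Proof of Theorem 2

Fix $W$ as in Lemma 6 and a small $\gamma>0$. Let $L$ be the smallest power of two with $L^{2s+\Delta}\ge m^{1+2\gamma}$. Set

$$f_*=f_L,\qquad N_0=m^{1+\gamma}L^{-2s},\qquad\xi=\frac{(1-p)\gamma}5.$$

Then $N_0\le m^{-\gamma}L^\Delta$. For small $\gamma$ and large $m$, we also have $m^\gamma\le N_0\le m$ and $L\le m$.

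Work on the event where Lemma 7 holds and $\|f_*\|_m^2\le m^\xi L^{-2s}$. Its probability tends to one, by Markov's inequality. We show that on this event every minimizer has $\|\hat f_\lambda-f_*\|_\rho>c_0L^{-s}$. This proves the theorem once $\gamma$ is small relative to $\eta$.

Suppose instead that $\|\hat f_\lambda-f_*\|_\rho\le c_0L^{-s}$ for some $\lambda\ge m^{-1/p}$. Put $N=\max\{\lambda^{-p},N_0\}\le m$. Then

$$N^{-1/p}\le\lambda,\qquad\|\hat f_\lambda\|_\rho^2\le CL^{-2s}\le Cm^{-\gamma}\frac Nm,\qquad\|f_*\|_m^2\le m^{-4\xi}\frac Nm.$$

Optimality of $\hat g$ under scalar multiplication gives $\Gamma(\lambda)=\|\hat f_\lambda\|_m^2+\lambda\|\hat g\|^2$. The definition of $\Gamma$ gives

$$\Gamma(\lambda)\le2\langle y,\hat f_\lambda\rangle_m-\|\hat f_\lambda\|_m^2\le\|f_*\|_m^2+2\langle\varepsilon,\hat f_\lambda\rangle_m.$$

Apply Lemma 7(a) with $Nm^{p\gamma}$ in place of $N$:

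$$\langle\varepsilon,\hat f_\lambda\rangle_m^2\le Cm^{\xi+p\gamma-\gamma}\frac Nm\Big(\frac Nm+\Gamma(\lambda)\Big).$$

The exponent equals $-4\xi$. So $u=m\Gamma(\lambda)/N$ satisfies $u\le m^{-4\xi}+Cm^{-2\xi}\sqrt{1+u}$, and therefore

$$\Gamma(\lambda)\le Cm^{-2\xi}N/m.\tag{10}$$

If $N=\lambda^{-p}$, Lemma 7(b) gives $\Gamma(\lambda)\ge(m^{-\xi}-m^{-4\xi})N/m$. This contradicts (10) for large $m$.

If $N=N_0$, then (10) gives

$$\|\hat g\|^2\le\frac{\Gamma(\lambda)}\lambda\le\frac{N_0^{1+1/p}}m\le L^{-2s+\Delta/p}\,m^{-5\xi/p}<L^{-2s+(\Delta-\xi)/p}.$$

This contradicts Lemma 6. ∎

*Proof of Remark 3.* The bound $\mathcal N_\pi\ge c\,\mathsf n$ gives $\bar{\mathsf n}(t)\le t^{-p+o(1)}$ for every $p\in(0,1)$. Lemmas 6 and 7(a) use only this upper bound. Choose a rational $p\in(0,1)$ with $\beta p<\gamma$. Then $\lambda^{-p}<N_0$, so only the second case above occurs. ∎

## D Arbitrary kernels: proof of Theorem 3

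*A finite library.* With $G_B$ the Gram matrix divided by $m$,

$$\hat f_\lambda^B(x)=\frac1m\sum_ik(Bx,Bx_i)\big[(G_B+\lambda)^{-1}y\big]_i.$$

Suppose $|y_i|\le2$. Then $\|\hat f_\lambda^B\|_\infty\le C/\lambda$. For $\lambda,\lambda'\ge m^{-\beta}$, the resolvent identity gives

$$\|\hat f_\lambda^B-\hat f_{\lambda'}^{B'}\|_\infty\le Cm^{2\beta}\big(\|B-B'\|^\alpha+|\lambda-\lambda'|\big).$$

Discretize $\mathcal B\times[m^{-\beta},m]$, and add the zero map to cover $\lambda>m$. For large $m$ this yields at most $m^{C_0-1}$ linear maps $S:\mathbb R^m\to L^2(\rho_X)$. They depend only on the inputs, and every $\hat f_\lambda^B$ is within $C/m$ of some $Sy$.

*A random target.* Let $B_*=[I_a,0]$ and $L=\lceil m^{(1+C_0/K)/(2s+a)}\rceil$. The functions

$$e_v(x)=\sqrt2\cos\big(\pi\sqrt D\,v^\top B_*x\big),\qquad v\in\{1,\dots,L\}^a,$$

are orthonormal. Draw $v_1,\dots,v_K$ independently and uniformly, and put $f_*=\tau\sum_je_{v_j}$ with $\tau=cL^{-s}$. For small $c$ this has the form (2), with $w_j=v_j/\|v_j\|$ and each $h_j$ a cosine times a fixed cutoff. The condition on $K$ ensures that $m\tau^2$ grows as a positive power of $m$. Also $|y_i|\le2$ for large $m$.

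*One map rarely succeeds.* Condition on the inputs and fix $S$. Put $\gamma=1/(8K\sqrt m)$ and $n=\lceil256K^2m\tau^2\rceil$. We bound the probability that $\|Sy-f_*\|_\rho\le\tau/4$.

Suppose first that $S$ has at least $n$ singular values above $\gamma$. Let $\Pi$ project onto the first $n$ right singular vectors. Then $\|Sy-f_*\|_\rho\ge\gamma\|\Pi\varepsilon-u\|$ for a vector $u$ independent of $\varepsilon$. By (F3), this is at least $\gamma\sqrt n/2\ge\tau$, except with probability $2e^{-cn}$.

Otherwise, write $S=S_1+S_2$ with $\operatorname{rank}S_1<n$ and $\|S_2\|\le\gamma$. The space $\mathcal V=\operatorname{range}(S_1)+\mathbb RS_2\varepsilon$ has dimension at most $n$ and is independent of the $v_j$. Moreover,

$$\|S_2(f_*(x_i))_i\|_\rho\le\gamma\sqrt{2m}\,K\tau\le\tau/4.$$

So $\|Sy-f_*\|_\rho\le\tau/4$ implies $\operatorname{dist}(f_*,\mathcal V)\le\tau/2$. In that case, for every $j$,

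$$\tau\le\langle f_*,e_{v_j}\rangle_\rho\le\tau/2+K\tau\|\Pi_{\mathcal V}e_{v_j}\|_\rho,$$

and hence $\|\Pi_{\mathcal V}e_{v_j}\|_\rho\ge1/(2K)$. By Bessel's inequality, at most $4K^2n$ frequencies have this property. The probability that all $K$ draws do is at most $(4K^2n/L^a)^K\le Cm^{-C_0}$.

*Conclusion.* By a union bound, with probability tending to one every $S$ in the library has $\|Sy-f_*\|_\rho>\tau/4$. Since $C/m=o(\tau)$, every $\hat f_\lambda^B$ then has error at least $\tau/8$. Averaging over the $v_j$ gives a deterministic sequence of targets with the same property. ∎
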